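\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Non-Existence of Polynomial-Time Nash Equilibrium:\\
A Short Proof From One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Halpern, Pass, and Reichman proved that if exponentially hard one-way
functions exist, then for every $\epsilon>0$ some 2-player zero-sum
polynomial game has no $\epsilon$-Nash equilibrium in polynomial-time
strategies. We give a short proof of this theorem, with the same hypothesis
and conclusion. Each game in our sequence has a single inversion puzzle, and
the reduction just runs a player's machine on its input. A second,
independent argument obtains the same conclusion from ordinary
(polynomially secure) one-way functions.
\end{abstract}

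\section{Introduction}

When competitors are rewarded for solving hard problems, each has a reason to
compute for a little longer. Requiring them to run in polynomial time need not
end this escalation, since there is no largest polynomial. So a competition
between efficient players might have no stable outcome, even though every
finite game has a Nash equilibrium (NE).

Halpern, Pass, and Reichman \cite{HPR15,HPR19} turned this intuition into a
theorem about \emph{polynomial games}. These are sequences $G_1,G_2,\ldots$ of
Bayesian games with short actions, short types, and efficiently computable
utilities, in which each player uses one polynomial-time Turing machine (TM)
for the whole sequence. From an exponentially hard one-way function they
obtain, for each $\epsilon>0$, a 2-player zero-sum polynomial game with no
polynomial-time $\epsilon$-NE. The proof in \cite{HPR15} imitates the game of
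naming the larger integer: $G_n$ has $\lceil\log n\rceil$ inversion puzzles of
increasing length, and whoever solves more of them wins. The reduction must
plant its challenge among puzzles that it generates, and must deal with the
fact that one puzzle length occurs in many games and positions. A union bound
over the puzzles and a comparison of the two scores complete the argument.
We know of no earlier proof by a different route.

We show that one puzzle per game is enough. The idea is to spread the levels
of difficulty along the sequence: when $n=2^m+k$ with $1\le k\le 2^m$, the
puzzle in $G_n$ has a $k$-bit solution. A machine with running time $O(n^r)$
almost always fails when $k=60rm$, and yet for these $n$ exhaustive search
needs at most $n^{60r}$ attempts. That is the entire proof
(Section~\ref{sec:one}). Nothing is planted, no union bound is taken, and the
opponent's machine is never examined.

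This deviation is profitable for infinitely many $n$, which is what the
theorem requires. The argument of \cite{HPR15} has the further feature that it
applies to all large $n$. In Section~\ref{sec:ordinary}, which is not needed
for the main theorem, we recover that feature under a weaker hypothesis. From
any ordinary one-way function we build a symmetric zero-sum game in which
every polynomial-time strategy loses to another one with probability
$1-O(1/n)$.

Several ingredients come from earlier work. Equilibrium up to negligible terms
goes back to Dodis, Halevi, and Rabin \cite{DHR}, and the framework of
sequences of games is that of Halpern, Pass, and Seeman \cite{HPS}. Outplaying
a machine by exhaustive search on puzzles of logarithmic length is the central
idea of \cite{HPR15}. The one-puzzle game also appears there, with $k=n$, as an
example that \emph{does} have a polynomial-time equilibrium. Our change is the
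choice of $k$, which is a form of the padding used in complexity theory.
Section~\ref{sec:ordinary} takes its scoring rule from \cite{HPR15}, tunes
difficulty by revealing part of a preimage as in the client puzzles of Juels
and Brainard \cite{JB}, and borrows the sampling argument from the proof of
Yao's hardness amplification theorem \cite{Yao} (see
\cite[Section~2.3]{Goldreich}).

\section{Preliminaries}

We need only the two-player case of the definitions in \cite{HPR15}.

A \emph{Bayesian game} has finite action sets $B_1,B_2$, finite type sets
$T_1,T_2$, a distribution $P$ on $T_1\times T_2$, and utility functions
$v_1,v_2$ of the actions and types. Types are drawn from $P$, each player
learns his own, and the two then act simultaneously. The game is
\emph{zero-sum} if $v_1=-v_2$.

\begin{definition}
A sequence $\mathcal{G}=\{G_1,G_2,\ldots\}$ of Bayesian games is a
\emph{polynomial game} if, for some polynomials $p$ and $q$,
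\begin{itemize}
\item the action sets of $G_n$ are $\{0,1\}^{\le p(n)}$ and its type sets are
  $\{0,1\}^{\le q(n)}$;
\item a TM computes the utilities in $G_n$ from $1^n$, the actions, and the
  types, in time polynomial in $n$.
\end{itemize}
It is \emph{bounded} if the absolute values of its nonzero utilities lie
between two positive constants.
\end{definition}

All our games are bounded. In each of them the two players also share one
type, which can be sampled in polynomial time. Utilities are $0$ on unequal or
ill-formatted types, which never occur.

A \emph{strategy} is a probabilistic polynomial-time TM that maps $1^n$ and a
type to an action. We write $V_i^n(M_1,M_2)$ for the expected utility of player
$i$ in $G_n$ when the strategies are $M_1$ and $M_2$. A sequence $\delta(n)$ is
\emph{negligible} if it is $O(n^{-c})$ for every $c$.

\begin{definition}\label{def:ne}
A pair of strategies $(M_1,M_2)$ is a \emph{polynomial $\epsilon$-NE} if, for
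each player $i$ and each strategy $M^*$, there is a negligible $\delta$ such
that replacing $M_i$ by $M^*$ raises $V_i^n$ by at most $\epsilon+\delta(n)$
for all $n$.
\end{definition}

As in \cite{HPS}, we let $\delta$ depend on $M^*$. The definition in
\cite{HPR15} asks for one $\delta$ that serves all deviations. An equilibrium
in that sense is also one in ours, so our non-existence results hold for both.
Under either definition, a pair is ruled out by a deviation that gains at
least some constant $\epsilon'>\epsilon$ for infinitely many $n$.

\section{A One-Puzzle Game With No Polynomial Equilibrium}\label{sec:one}

Let $f$ be a family of functions $f_k:\{0,1\}^k\to\{0,1\}^{k^b}$, where $b>0$
is a constant, that is computed by a polynomial-time TM. An algorithm
\emph{inverts} $f_k(x)$ if it outputs some $z\in\{0,1\}^k$ with
$f_k(z)=f_k(x)$.

\begin{definition}\label{def:owf}
The family $f$ is a one-way function that is \emph{$s(k)$-secure against a
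$t(k)$-bounded inverter} if every probabilistic TM that takes at most $t(k)$
steps on inputs $f_k(x)$, for all large $k$, inverts $f_k(x)$ with probability
less than $1/s(k)$, for all large $k$. The probability is over a uniform
$x\in\{0,1\}^k$ and the coins of the machine.\footnote{In \cite{HPR15}, the
finitely many exceptional $k$ are quantified before the machine. That
condition implies this one.}
\end{definition}

\begin{theorem}[Halpern, Pass, and Reichman]\label{thm:main}
Assume that some one-way function $f$ is $2^{k/10}$-secure against a
$2^{k/30}$-bounded inverter. Then for every $\epsilon>0$ there is a bounded
2-player zero-sum polynomial game with no polynomial $\epsilon$-NE.
\end{theorem}

\begin{proof}
Fix an integer $C>\epsilon$. Write each $n\ge2$, uniquely, as
\[
  n=2^m+k,\qquad 1\le k\le 2^m,
\]
and take $k=1$ when $n=1$. In $G_n$ both players have type $y=f_k(x)$, for a
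uniform $x\in\{0,1\}^k$, and each outputs a string of length at most $n$. Let
$h_i=1$ if player $i$ inverts $y$, and $h_i=0$ otherwise. The utilities are
\[
  v_1=-v_2=C(h_1-h_2).
\]
Since $k\le n$, this is a bounded zero-sum polynomial game.

Let $(M_1,M_2)$ be any pair of strategies. Choose an integer $r\ge1$ such that
writing down $1^n$ and running $M_1$ in $G_n$ takes $O(n^r)$ steps. Call $n$
\emph{critical} if $k=60rm$. Every large $m$ gives a critical
$n=2^m+60rm$, and a critical $n$ is determined by its $k$.

\emph{At critical $n$, the machine $M_1$ almost always fails.}
Consider the inverter that, given $y$, reads off $k$ from the length of $y$,
computes the critical $n$ with this $k$, and outputs $M_1(1^n,y)$. (If there is
no such $n$, it halts.) As $n\le 2^{m+1}$, it takes
$O(2^{rm})+k^{O(1)}=O(2^{k/60})$ steps, which is less than $2^{k/30}$ for large
$k$. Hence $M_1$ achieves $h_1=1$ with probability less than $2^{-k/10}$ at all
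large critical $n$.

\emph{At critical $n$, a polynomial-time search always succeeds.}
Let $M^*$ try the $k$-bit strings in order, stop when it finds a preimage of
$y$, runs out of strings, or has made $n^{60r}$ attempts, and output the last
string tried. This takes polynomial time for all $n$. If $n$ is critical, then
$2^k=(2^m)^{60r}\le n^{60r}$, so $M^*$ achieves $h_1=1$.

Replacing $M_1$ by $M^*$ does not affect $h_2$. Player 1 therefore gains at
least $C(1-2^{-k/10})$ at all large critical $n$. This tends to $C>\epsilon$,
so $(M_1,M_2)$ is not a polynomial $\epsilon$-NE.
\end{proof}

Since $M^*$ does not depend on $M_2$, the proof shows that player 1 has no
$\epsilon$-best response to any strategy at all. For $\epsilon<1$ we can take
$C=1$, so that the utilities lie in $\{-1,0,1\}$. For general $\epsilon$ some
scaling is unavoidable, because in a fixed bounded game every pair of
strategies is an $\epsilon$-NE once $\epsilon$ is large enough.

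\section{Games From Ordinary One-Way Functions}\label{sec:ordinary}

Exponential hardness told us where $M_1$ must fail: at a length still within
reach of exhaustive search. We now assume only that $f$ is an \emph{ordinary
one-way function}, meaning that every probabilistic polynomial-time TM, given
$1^n$ and $f_n(x)$ for a uniform $x\in\{0,1\}^n$, inverts it with negligible
probability. A function as in Theorem~\ref{thm:main} has this property.
Exhaustive search may now be far weaker than the opponent's machine, so the
deviating player runs that machine and searches over just $\log n$ further bits.

\begin{theorem}\label{thm:ordinary}
Assume that an ordinary one-way function $f$ exists. Then there is a symmetric
2-player zero-sum polynomial game, with utilities in $\{-1,0,1\}$, in which for
every strategy $M$ some strategy $M^*$ gets utility $1$ against $M$ with
probability at least $1-6/n$ for all large $n$. For every $\epsilon>0$,
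multiplying the utilities by an integer $C>\epsilon$ gives a game with no
polynomial $\epsilon$-NE.
\end{theorem}

\begin{proof}
For $x\in\{0,1\}^n$ and $j\ge0$, let the puzzle $\pi_j(x)$ consist of $f_n(x)$
and a \emph{hint}, the first $\min(j,n)$ bits of $x$. The common type in $G_n$
is $(\pi_0(x_0),\ldots,\pi_{n-1}(x_{n-1}))$, where the $x_j\in\{0,1\}^n$ are
uniform and independent. An action is a string of length at most $n^2$, padded
with zeros and read as a list $z_0,\ldots,z_{n-1}$ of $n$-bit strings. It
\emph{solves} position $j$ if $f_n(z_j)=f_n(x_j)$. The player who solves more
positions gets $1$ and the other gets $-1$. In a tie, both get $0$.

Fix a strategy $M$, let $n$ be large, and put $d=\lfloor\log_2 n\rfloor$. For
$j<n$, let $A_j$ be the algorithm that places its input in position $j$ of a
type, samples the other positions afresh, runs $M$, and returns $z_j$. For
$j\ge n$, let $A_j$ return the hint. Define
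\[
  E_j=\bigl\{x\in\{0,1\}^n:\ \Pr[A_j(\pi_j(x))\text{ inverts }f_n(x)]\ge n^{-2}\bigr\},
  \qquad p_j=|E_j|/2^n.
\]
Thus $p_j=1$ for $j\ge n$.

The strategy $M^*$ treats each position $j$ as follows. It runs $A_j$ on the
given puzzle, and runs $A_{j+d}$ on each of the at most $2^d\le n$ inputs
obtained by extending the hint to length $\min(j+d,n)$. It repeats all of this
$n^3$ times with fresh coins, and answers with a preimage if any run finds one.
This takes polynomial time. We claim that when $M^*$ plays against $M$, each of
the following events is likely.

\begin{enumerate}
\item \emph{$M$ solves only positions $j$ with $x_j\in E_j$.}
Conditioned on $x_j=x$, the probability that $M$ solves position $j$ equals the
success probability of $A_j$ on $\pi_j(x)$, which is below $n^{-2}$ if
$x\notin E_j$. So this event fails with probability at most $1/n$.

\item \emph{$M^*$ solves every position $j$ with $x_j\in E_j\cup E_{j+d}$.}
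Each repetition includes a run of $A_j$ on $\pi_j(x_j)$ and a run of $A_{j+d}$
on $\pi_{j+d}(x_j)$. So this event fails with probability at most
$n(1-n^{-2})^{n^3}\le ne^{-n}\le1/n$.

\item \emph{Some position $j$ has $x_j\in E_{j+d}\setminus E_j$.}
Given only $1^n$ and $f_n(x)$, a polynomial-time inverter can run $A_j$ with
every $j$-bit hint, for every $j<d$, and check the answers. It succeeds with
probability at least $n^{-2}\max_{j<d}p_j$. This is therefore negligible, and
so $\sum_{j<d}p_j\le1$ for large $n$. The $n$ events
$x_j\in E_{j+d}\setminus E_j$ are independent, and their probabilities sum to
at least
\[
  \sum_{j=0}^{n-1}(p_{j+d}-p_j)\;=\;d-\sum_{j<d}p_j\;\ge\;d-1.
\]
So the probability that none occurs is at most $e^{1-d}\le2^{1-d}\le4/n$.
\end{enumerate}

With probability at least $1-6/n$ all three hold. Then $M^*$ solves every
position that $M$ solves and at least one more, so it wins.

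Finally, scale the utilities by $C$, and take any pair $(M_1,M_2)$. Player 1 can
deviate to $M_2^*$, and player 2 can deviate to $M_1^*$. For large $n$, either
deviation earns at least $C(1-12/n)$ in expectation. At each $n$, one of the
players had expected utility at most $0$ before deviating, since the game is
zero-sum. Hence at every large $n$ one of these two deviations gains at least
$C(1-12/n)$. One of them does so for infinitely many $n$, and $C>\epsilon$.
\end{proof}

\section{Conclusion}

Given an exponentially hard one-way function, a single puzzle per game rules
out polynomial equilibrium, because every polynomial time bound is too small
for infinitely many games in which a larger one suffices. With many puzzles and
graded hints, ordinary one-way functions are enough. Both constructions rely on
a puzzle that is handed to the players as their type. We have not addressed
what assumptions are needed for normal-form games without types.

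\begin{thebibliography}{9}

\bibitem{DHR}
Y. Dodis, S. Halevi, and T. Rabin (2000).
A cryptographic solution to a game theoretic problem.
In \emph{Advances in Cryptology (CRYPTO 2000)}, pp.~112--130.

\bibitem{Goldreich}
O. Goldreich (2001).
\emph{Foundations of Cryptography, Volume 1: Basic Tools}.
Cambridge University Press.

\bibitem{HPR15}
J. Y. Halpern, R. Pass, and D. Reichman (2015).
On the non-existence of Nash equilibrium in games with resource-bounded players.
arXiv:1507.01501.

\bibitem{HPR19}
J. Y. Halpern, R. Pass, and D. Reichman (2019).
On the existence of Nash equilibrium in games with resource-bounded players.
In \emph{Symposium on Algorithmic Game Theory (SAGT 2019)}.

\bibitem{HPS}
J. Y. Halpern, R. Pass, and L. Seeman (2015).
Computational extensive-form games.
arXiv:1506.03030.

\bibitem{JB}
A. Juels and J. Brainard (1999).
Client puzzles: A cryptographic countermeasure against connection depletion attacks.
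In \emph{Network and Distributed System Security Symposium (NDSS 1999)}.

\bibitem{Yao}
A. C. Yao (1982).
Theory and applications of trapdoor functions.
In \emph{Proc.\ 23rd IEEE Symposium on Foundations of Computer Science}, pp.~80--91.

\end{thebibliography}

\end{document}
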